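\documentclass[onecolumn,amsmath,amssymb,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\lqc}{\mathrm{LQC}}
\newcommand{\cl}{\mathrm{Cl}(4)}
\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\rqc}{\mathrm{RQC}_L}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\gen}{\textsf{GEN}}
\newcommand{\eval}{\textsf{EVAL}}
\newcommand{\rep}{\textsf{REP}}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof that the output distributions of local Clifford circuits\\ are hard to learn from statistical queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Hinsche \emph{et al.} (arXiv:2110.05517) states that $\Omega(\tau^2 2^d)$ statistical queries of tolerance $\tau$ are needed to learn the output distributions of brickwork Clifford circuits of depth $d$. We give a short, self-contained proof with explicit constants and a wider range of accuracies. It consists of a staircase circuit built from two fixed gates and a counting argument based on Bessel's inequality. The gates are chosen so that the staircase can be cut into pieces which run in parallel. One further paragraph therefore shows that $\Omega(\tau^2 2^{n/2})$ queries are needed on $n$ qubits already at depth two. This disproves the conjecture, made in the same work, that logarithmic depth admits efficient learning.
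\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

A quantum circuit Born machine is a probabilistic model whose samples are the computational basis measurement outcomes of a quantum circuit. Such models are usually trained by comparing averages over the data with averages over the model. The statistical query (SQ) model describes learners of this kind: they may ask for the mean of any bounded function, up to a tolerance $\tau$, but they never see a sample. Hinsche \emph{et al.}~\cite{source} showed that no such learner, classical or quantum, efficiently learns the output distributions of local Clifford circuits of super-logarithmic depth.

\subsection{Overview of this work}

Our aim is to prove the theorem behind that statement, Theorem~1 of Ref.~\cite{source}, as simply as possible. Earlier proofs, discussed in Section~\ref{s:related}, establish hardness at linear depth by means of general-purpose theorems and then transfer it to smaller depth. We instead write down hard circuits of the required depth, one gate per hidden bit, and count how many of them a learner can identify. No external theorem on learning, designs or circuit synthesis is used. The separate positive result of Ref.~\cite{source}, on learning from samples by Gaussian elimination, is already elementary and is not revisited.

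\subsection{Main results}

\begin{result}[Informal version of Theorem~\ref{t:main}]\label{r:main}
Learning a generator or an evaluator for the output distributions of $n$-qubit brickwork Clifford circuits of depth $d$, with failure probability $\delta$, takes $\Omega(\tau^2 2^{\min(d,n)}(1-2\delta))$ statistical queries.
\end{result}

\begin{result}[Informal version of Theorem~\ref{t:shallow}]\label{r:shallow}
At inverse polynomial tolerance, the number of queries is exponential in $n$ for every depth $d\geq 2$.
\end{result}

Result~\ref{r:main} is the theorem of Ref.~\cite{source}. The cap at $n$ in the exponent is not printed there, but it is necessary (Remark~\ref{re:cap}). Result~\ref{r:shallow} is stronger, and it refutes Conjecture~1 of Ref.~\cite{source}.

\subsection{Proof techniques}

Picture a carry bit moving along the line of qubits. At step $j$, a single gate leaves a fresh random bit $x_j$ behind and adds $s_jx_j$ to the carry. After $d$ steps the circuit outputs $(x,s\cdot x)$, so depth $d$ hides an arbitrary $d$-bit parity $s$. Parities are orthogonal, so one query is sensitive to at most $\tau^{-2}$ of the $2^d$ candidates. This gives Result~\ref{r:main}.

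For Result~\ref{r:shallow} we observe that, when $s_j=1$, gate $j$ commutes with gate $j-1$. It therefore does not have to wait for the carry to arrive.

\subsection{Structure of this work}

Section~\ref{s:related} compares the argument with earlier ones, and Section~\ref{s:prelim} fixes the definitions. The main theorem is stated in Section~\ref{s:hardness} and proved in Section~\ref{s:proof}. Section~\ref{s:shallow} treats constant depth, and Section~\ref{s:discussion} lists open questions.

\section{Relation to existing work}\label{s:related}

\noindent\textbf{The original proof:} Ref.~\cite{source} reduces a decision problem to learning and applies Feldman's lower bound in terms of the randomized statistical dimension~\cite{feldman}. To bound that dimension it uses the design property of the Clifford group, an estimate showing that random Clifford distributions are often far from uniform, and the synthesis of arbitrary Clifford unitaries in depth $9n$~\cite{bm}. Smaller depths are reached either by random circuit moment bounds or by an embedding into $\lfloor d/9\rfloor$ qubits. As written, both routes give a dependence $2^{\Omega(d)}$ on the depth; the embedding gives $\tau^22^{\lfloor d/9\rfloor}$. We use none of these ingredients, and we obtain the stated exponent $d$.\medskip

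\noindent\textbf{Proofs via parities:} The simplest earlier proof that we know of, and the closest to ours, is that of Theorem~4 in the follow-up work~\cite{tgate}. A parallel argument for free fermions appears in Ref.~\cite{fermion}. The idea of using the distributions of $(x,s\cdot x)$ as hard Clifford instances is due to Ref.~\cite{tgate}. That route realizes them in linear depth, converts a distribution learner into a learner for parity functions, quotes the lower bound of Blum \emph{et al.}~\cite{blum}, and reduces the depth with an embedding lemma. It yields hardness at depth $\omega(\log n)$, but the quoted bound does not give the trade-off $\tau^22^d(1-2\delta)$. Here one gate identity replaces the circuit construction and the embedding lemma, and a direct count replaces the reduction and the quoted theorem.\medskip

\noindent\textbf{Counting arguments in the SQ model:} The method behind Lemma~\ref{l:count} is standard, and we claim no novelty for it. Answering queries according to a reference distribution and appealing to orthogonality goes back to Kearns~\cite{kearns} and Blum \emph{et al.}~\cite{blum}, and was streamlined by Sz\"or\'enyi~\cite{szorenyi}. Versions for distribution learning appear in Refs.~\cite{average,phases,dunjko}.\medskip

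\noindent\textbf{Global parities from shallow circuits:} Our staircase is an instance of the sequential preparation of matrix product states~\cite{schoen}. Nietner~\cite{fermion} observed that two layers of the gate $e^{i\pi X\otimes X/4}$ sample the strings of even weight, which is the case $s=(1,\dots,1)$ of our circuit. He reaches other parities through a swap network of linear depth. This gives hardness at depth $\omega(\log n)$ on a line, and at depth two when geometric locality is dropped. Kumar \emph{et al.}~\cite{phases} connect global parity constraints to hardness of learning, mainly for local queries, and point out that such constraints arise when one-dimensional symmetry-protected states are measured. Theorem~\ref{t:shallow} rests on the same phenomenon. We are not aware of an earlier statement of an exponential lower bound for unrestricted queries and brickwork circuits of constant depth.

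\section{Preliminaries}\label{s:prelim}

For a distribution $P$ on $\{0,1\}^n$ we write $P[\phi]=\sum_z P(z)\phi(z)$. The total variation distance is $\tv(P,P')=\frac12\sum_z|P(z)-P'(z)|$. The symbols $\oplus$ and $s\cdot x$ denote addition and inner product modulo two.

\subsection{Learning from statistical queries}

\begin{definition}[SQ oracles and learners]
An $\SQ_\tau$ oracle for $P$ is any rule that answers each query $\phi:\{0,1\}^n\to[-1,1]$ with a number within $\tau$ of $P[\phi]$. An $(\epsilon,\delta)$-learner for a class $\mathcal{C}$ is an algorithm which, for every $P\in\mathcal{C}$ and every $\SQ_\tau$ oracle for $P$, outputs with probability at least $1-\delta$ a representation of a distribution $P'$ with $\tv(P,P')\leq\epsilon$. The representation $\rep$ is either a generator ($\gen$), which is a program that samples from $P'$, or an evaluator ($\eval$), which is a program that computes $z\mapsto P'(z)$. We denote by $\rqc(\mathcal{C},\SQ_\tau,\delta,\epsilon,\rep)$ the least $q$ such that some learner makes at most $q$ queries.
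\end{definition}

Our lower bounds do not restrict running time or the complexity of the queries. A learner can then be regarded as a deterministic function of a random seed and of the answers received. This includes quantum learners: their queries and output programs are classical messages, and the seed can be used to draw each message from its conditional law given the preceding transcript.

\subsection{Local quantum circuit distributions}

\begin{definition}[The class $\lqc(n,d,\mathcal{G})$]
A brickwork circuit of depth $d$ over a two-qubit gate set $\mathcal{G}$ acts on qubits $1,\dots,n$ in layers $t=1,\dots,d$. In layer $t$, each pair $(j,j+1)$ with $j\equiv t \pmod 2$ either receives a gate from $\mathcal{G}$ or is left idle. The class $\lqc(n,d,\mathcal{G})$ consists of the Born distributions $z\mapsto|\langle z|V\ket{0^n}|^2$ of all such circuits $V$.
\end{definition}

We write $\cl$ for the two-qubit Clifford group. Allowing other arrangements of nearest-neighbour gates only enlarges the class, and so preserves all our lower bounds.

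\section{Hardness of learning local Clifford circuits in the SQ model}\label{s:hardness}

\begin{theorem}[Query complexity lower bound]\label{t:main}
Let $n\geq2$, $d\geq1$, $\tau\in(0,1]$, $\epsilon\in[0,1/4)$ and $\delta\in[0,1/2]$. For $\rep\in\{\gen,\eval\}$,
\begin{equation}
\rqc(\lqc(n,d,\cl),\SQ_\tau,\delta,\epsilon,\rep)\;\geq\;\tfrac14\,\tau^2\,2^{\min(d,n)}\,(1-2\delta).
\end{equation}
\end{theorem}

Theorem~1 of Ref.~\cite{source} asserts the bound $\Omega(\tau^22^d(1-2\delta))$ for large $n$, $d>9$ and $\epsilon<1/6$. For $\delta>1/2$ it is vacuous. Its main consequence follows as it does there.

\begin{corollary}[Hardness at super-logarithmic depth]\label{c:main}
If $\mathcal{G}\supseteq\cl$, $d=\omega(\log n)$ and $\tau=\Omega(1/\mathrm{poly}(n))$, then polynomially many $\SQ_\tau$ queries suffice neither for generator-learning nor for evaluator-learning $\lqc(n,d,\mathcal{G})$.
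\end{corollary}

\begin{proof}
A learner for this class also learns $\lqc(n,d,\cl)$. At $\epsilon=\delta=1/8$, the bound of Theorem~\ref{t:main} is $n^{\omega(1)}$.
\end{proof}

\begin{remark}[The exponent must be capped at $n$]\label{re:cap}
For a Clifford distribution, the mean of $z\mapsto(-1)^{a\cdot z}$ is the expectation of a Pauli operator in a stabilizer state, so it lies in $\{0,\pm1\}$. If $\tau<1/2$, these $2^n$ queries reveal all Fourier coefficients exactly, and hence the distribution, at any depth. For fixed $\tau,\delta<1/2$, a bound of order $\tau^22^d(1-2\delta)$ can therefore hold only when $d\leq n+O(1)$. Theorem~\ref{t:main} proves it on that whole range.
\end{remark}

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

Let $1\leq m\leq n-1$. For $s\in\{0,1\}^m$, let $P_s$ be the distribution of the $n$-bit string
\begin{equation}
(x,\;s\cdot x,\;0,\dots,0),\qquad x \text{ uniform in }\{0,1\}^m .
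\end{equation}

\subsection{One gate per hidden bit}

Define two Clifford gates by
\begin{equation}\label{e:gates}
G_1=e^{i\pi X\otimes X/4}=\frac{I+i\,X\otimes X}{\sqrt2},\qquad G_0=\mathrm{CNOT}\cdot G_1,
\end{equation}
where the left qubit controls the CNOT. The \emph{staircase} $V_s$ applies $G_{s_j}$ to the qubits $(j,j+1)$ for $j=1,\dots,m$, in this order.

\begin{lemma}[The staircase samples a parity]\label{l:stair}
The Born distribution of $V_s$ is $P_s$. In particular, $P_s\in\lqc(n,d,\cl)$ whenever $d\geq m$.
\end{lemma}

\begin{proof}
The gate $G_1$ maps $\ket{c,0}$ to $(\ket{c,0}+i\ket{c\oplus1,1})/\sqrt2$, and the CNOT maps $\ket{u,c\oplus u}$ to $\ket{u,c}$. Hence, for all bits $b$ and $c$,
\begin{equation}\label{e:step}
G_b\ket{c,0}=\frac1{\sqrt2}\sum_{u\in\{0,1\}}i^{\,u\oplus c}\,\ket{u,\;c\oplus bu}.
\end{equation}
By induction, the state after $j$ gates is a superposition of the $2^j$ basis states $\ket{x_1,\dots,x_j,\;s_1x_1\oplus\dots\oplus s_jx_j,\;0,\dots,0}$, each with an amplitude of modulus $2^{-j/2}$. Taking $j=m$ gives $P_s$. Placing gate $j$ in layer $j$ makes $V_s$ a brickwork circuit of depth $m$.
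\end{proof}

\subsection{Counting the parities that a learner can identify}

\begin{lemma}[Many parities require many queries]\label{l:count}
Let $S\subseteq\{0,1\}^m$ with $|S|\geq2$, and let $\epsilon<1/4$. If an $(\epsilon,\delta)$-learner for $\{P_s:s\in S\}$ makes at most $q$ queries of tolerance $\tau>0$, then $q\geq\frac12\tau^2|S|(1-2\delta)$.
\end{lemma}

\begin{proof}
Let $Q$ be uniform on the strings $(x,y,0,\dots,0)$ with $x\in\{0,1\}^m$ and $y\in\{0,1\}$, and on these strings put $\chi_s=(-1)^{s\cdot x\oplus y}$. Then $P_s=(1+\chi_s)Q$. For $s\neq s'$, the signs $\chi_s$ and $\chi_{s'}$ differ on exactly half of the strings. Thus $\tv(P_s,P_{s'})=1/2$, and the $\chi_s$ are orthonormal in $L^2(Q)$. By Bessel's inequality, every query $\phi$ satisfies
\begin{equation}\label{e:bessel}
\sum_{s\in S}\big(P_s[\phi]-Q[\phi]\big)^2=\sum_{s\in S}Q[\chi_s\phi]^2\leq Q[\phi^2]\leq1 .
\end{equation}
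Say that $\phi$ \emph{detects} $s$ if $|P_s[\phi]-Q[\phi]|>\tau$. By Eq.~\eqref{e:bessel}, a query detects at most $\tau^{-2}$ values of $s$. Let $O_s$ be the $\SQ_\tau$ oracle for $P_s$ that answers $P_s[\phi]$ if $\phi$ detects $s$, and $Q[\phi]$ otherwise.

Fix the learner's seed, and run it for at most $q$ queries, answering each $\phi$ with $Q[\phi]$. These queries detect at most $q\tau^{-2}$ values of $s$. For every other $s$, the run with $O_s$ is this same run. Its output, if any, is within $\epsilon<1/4$ of at most one $P_s$. So, for each seed, the learner succeeds with $O_s$ for at most $q\tau^{-2}+1$ values of $s$. Averaging over the seed gives
\begin{equation}
(1-\delta)|S|\;\leq\; q\tau^{-2}+1\;\leq\; q\tau^{-2}+|S|/2,
\end{equation}
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $m=\min(d,n-1)$ and $S=\{0,1\}^m$. By Lemma~\ref{l:stair}, a learner for $\lqc(n,d,\cl)$ learns every $P_s$. Apply Lemma~\ref{l:count}, noting that $|S|\geq\frac12\,2^{\min(d,n)}$.
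\end{proof}

\section{Extension to constant circuit depth}\label{s:shallow}

A staircase across all $n$ qubits fits into a few layers once some bits of $s$ are set to one.

\begin{theorem}[Exponential hardness from depth two onwards]\label{t:shallow}
Let $n,\tau,\epsilon,\delta$ and $\rep$ be as in Theorem~\ref{t:main}, and let $\ell$ be even with $2\leq\ell\leq d$. Then
\begin{equation}
\rqc(\lqc(n,d,\cl),\SQ_\tau,\delta,\epsilon,\rep)\;\geq\;\tfrac14\,\tau^2\,2^{(1-1/\ell)n}\,(1-2\delta).
\end{equation}
\end{theorem}

\begin{proof}
Take $m=n-1$, and let $S$ consist of the strings $s$ that equal $1$ in all the positions $\ell+1,2\ell+1,\dots$ up to $m$. At most $n/\ell$ bits are fixed and $s_1$ is free, so $|S|\geq\frac12\,2^{(1-1/\ell)n}$ and $|S|\geq2$. By Lemmas~\ref{l:stair} and~\ref{l:count}, it suffices to implement $V_s$ in depth $\ell$ for each $s\in S$.

Move gate $j$ to the layer $t\in\{1,\dots,\ell\}$ with $t\equiv j\pmod\ell$. Since $\ell$ is even, the result is a brickwork circuit. Only consecutive gates $j$ and $j+1$ share a qubit, and their order is reversed only if $\ell$ divides $j$. In that case $s_{j+1}=1$, so gate $j+1$ is $(I+iX_{j+1}X_{j+2})/\sqrt2$. Both $G_1$ and the CNOT commute with $X$ on their right qubit, so gate $j$ commutes with $X_{j+1}X_{j+2}$, and hence with gate $j+1$. Every pair of gates whose order has changed therefore commutes, and the product is still $V_s$.
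\end{proof}

\section{Discussion and open questions}\label{s:discussion}

Conjecture~1 of Ref.~\cite{source} proposes that, for $d=O(\log n)$, the class $\lqc(n,d,\cl)$ can be learned with polynomially many queries of some inverse polynomial tolerance. Theorem~\ref{t:shallow} with $\ell=2$ shows that this is false, and that Corollary~\ref{c:main} holds for every $d\geq2$. The gate set only needs to contain the two gates in Eq.~\eqref{e:gates}.

Depth two is the exact threshold. At depth one, a Clifford output distribution is a product over blocks of at most two bits, and the probabilities within a block are multiples of $1/4$. It is thus determined by $O(n)$ queries of tolerance below $1/8$. Our argument leaves two questions open.\medskip

\noindent\textbf{The exact rate at fixed depth:} For even $d$ and fixed $\tau,\delta<1/2$ and $\epsilon<1/4$, Theorem~\ref{t:shallow} and Remark~\ref{re:cap} place the query complexity between $\Omega(2^{(1-1/d)n})$ and $2^n$. The set $S$ was chosen for simplicity, and we have not tried to maximize its size. What is the true exponential rate as a function of $d$?\medskip

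\noindent\textbf{Typical shallow circuits:} Our bounds concern the worst case. Random brickwork circuits are hard on average at super-logarithmic depth~\cite{average}. The parity circuits used here are very special, and they do not decide whether typical circuits of constant depth can be learned efficiently.

\end{document}
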